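\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\CTR}{\mathrm{CTR}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\algtext*{EndIf}\algtext*{EndFor}

\begin{document}
\title{Ad auctions and hidden Markov users:\\ hardness and quasi-polynomial approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How detailed can the user model of an ad auction be before good allocations become impossible to compute? In the cascade model the user has two states: reading or gone. We study users with $d$ hidden states, on which every ad and each of the $K$ slots acts through an arbitrary stochastic matrix. Assume that each ad can obtain, in some allocation, an inverse-polynomial fraction of its largest click probability. For fixed $d$ and $\varepsilon$, we compute a $(1-\varepsilon)$-approximation of the optimal social welfare in time $\exp((\log K)^{O(d^2)})$, up to a factor polynomial in the input size. When externalities are negative, the same guarantee is achieved by a mechanism that is truthful in expectation. The exponent has the right order. Under the Exponential Time Hypothesis, for all large enough $d$, any fixed ratio above $1-1/e$ requires time $\exp((\log K)^{\Omega(d^2)})$, even on instances that satisfy both assumptions.
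\end{abstract}

\section{Introduction}
A Sponsored Search Auction (SSA) sells the attention of a user, and what an ad receives depends on what the user has seen before it. The auctioneer therefore needs a \emph{user model}, and a truthful \emph{mechanism} that nearly maximizes the social welfare under that model. The more faithful the model, the harder the second task. In this paper we determine how the cost of that task grows with the memory of the user.

The reference model is the cascade \cite{afmp,km}, in which each ad may end the visit. If each position may end it as well, we obtain the \emph{ad/position-dependent cascade} (APDC). For the APDC there are constant-ratio algorithms \cite{km,gr} and a quasi-polynomial approximation scheme \cite{km}. Farina and Gatti \cite{fg} show that auctions which ignore its externalities can have very inefficient equilibria. They also give an exact algorithm, exponential only in the number of slots, and a fast truthful heuristic. For a related cascade with a separate click probability for each ad and position \cite{bal}, truthful-in-expectation mechanisms with ratio $1/2$ have recently been found \cite{jgc,liu}.

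A cascade user cannot tire and recover, change her intent, or remember which kind of product she has just seen. Models based on a contextual graph capture some of these effects, but are hard to approximate \cite{fkt,grsv}. For this reason the APDC is presented in \cite{fg} as the best compromise between accuracy and tractability. Aggarwal et al.\ \cite{afmp} asked for truthful auctions under Markov models with position effects and further user states. Approximation schemes for stochastic dynamic programs \cite{flx} do not cover such models, since they need a state that is observed and evolves monotonically.

\textbf{Original contributions}. We let the user be an arbitrary hidden Markov chain with $d$ states, driven by the ads and by the slots. We assume that each ad can obtain a fraction $\rho$ of its largest click probability in some allocation. The APDC has $d=2$ and $\rho=1$.
\begin{itemize}
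\item For fixed $d$ and $\varepsilon$, we give a deterministic $(1-\varepsilon)$-approximation whose running time is $\exp(O(\log^{3d^2}(2K/\rho)))$ times a polynomial in the input size (Theorem~\ref{thm:scheme}). Externalities may have either sign.
\item When externalities are negative, we obtain a truthful-in-expectation mechanism with the same guarantees (Theorem~\ref{thm:mech}).
\item Under the Exponential Time Hypothesis, for large $d$, an exponent of order $d^2$ is necessary for any fixed ratio above $1-1/e$, even with $\rho=1$ and negative externalities (Theorem~\ref{thm:hard}). Without a bound on $\rho$, every constant ratio is $\mathcal{NP}$-hard to achieve in the general model (Lemma~\ref{lem:rho}).
\end{itemize}
The upper and the lower bound both come from the \emph{coin problem} of Brody and Verbin \cite{bv} and Steinberger \cite{st}. A machine with $d$ states that reads $K$ coins can detect a bias of $(\log K)^{-\Theta(d)}$, and no smaller one. Hence a user can tell ads apart only to this precision. Rounding whole transition matrices accordingly would give an exponent of order $d^3$. We reach $d^2$ by comparing ads through their effect on the current distribution of the state.

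\section{Problem formulation}
We extend the notation of \cite{fg}. Distributions are row vectors. Inequalities and absolute values of vectors and matrices are entrywise. An instance $I$, with rational data of total length $|I|$, consists of:
\begin{itemize}
\item a set $\mathcal A=\{1,\dots,N\}$ of ads, one per agent, and slots $1,\dots,K$, from top to bottom;
\item a set of $d$ user states and a distribution $\mu$ of the state at slot 1;
\item for each ad $a$, a column vector $q_a\in[0,1]^d$ of click probabilities, one per state, whose largest entry is denoted by $\|q_a\|$;
\item (\emph{ad-dependent externalities}) a stochastic $d\times d$ matrix $M_a$ for each ad, and one, $M_\bot$, for an empty slot;
\item (\emph{position-dependent externalities}) a stochastic $d\times d$ matrix $P_s$ for each slot;
\item for each agent, a private value per click $v_a\ge0$, which she reports as $\hat v_a\geq 0$. All other data are public.
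\end{itemize}
An allocation $\theta$ assigns to each slot $s$ an element $\theta(s)\in\mathcal A\cup\{\bot\}$, and uses each ad at most once. The distribution of the state on arrival at each slot is given by
\[
\mu_1(\theta)=\mu,\qquad \mu_{s+1}(\theta)=\mu_s(\theta)\,M_{\theta(s)}P_s .
\]
The click through rate of ad $a=\theta(s)$ is $\CTR_\theta(a)=\mu_s(\theta)q_a$, and that of an unallocated ad is $0$. The social welfare is $\SW(\theta)=\sum_a v_a\CTR_\theta(a)$, and $\OPT$ is its maximum.

\begin{defn}
An instance is $\rho$-visible, for $\rho\in(0,1]$, if every ad $a$ has $\CTR_\theta(a)\ge\rho\|q_a\|$ in some allocation $\theta$.
\end{defn}
Our algorithms receive such a $\rho$ as input. Any $\rho$ with $\mu q_a\ge\rho\|q_a\|$ for all $a$ will do.

\begin{defn}
An instance has negative externalities if, in every allocation, emptying a slot does not decrease the CTR of any ad in another slot.
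\end{defn}

\begin{defn}
A randomized mechanism is truthful in expectation if reporting $\hat v_a=v_a$ maximizes the expected value minus payment of agent $a$, for all reports of the others. A pay-per-click mechanism is individually rational (IR) if the price of a click never exceeds the reported value, and weakly budget balanced (WBB) if no price is negative.
\end{defn}

The APDC, with continuation probabilities $c_a$ and factorized prominences $\lambda_s$, is the case
\[
\mu=(1,0),\qquad M_a=\begin{pmatrix}c_a&1-c_a\\0&1\end{pmatrix},\qquad P_s=\begin{pmatrix}\lambda_s&1-\lambda_s\\0&1\end{pmatrix},
\]
where $M_\bot$ is the identity and no click occurs in the second state. It is $1$-visible and has negative externalities. The model also includes:
\begin{itemize}
\item mixtures of $r$ populations of APDC users, each with its own qualities, continuation probabilities and prominences ($d=r+1$, with $\rho$ the smallest population share);
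\item users whose response to an ad depends on which of $r$ product categories occupied the previous slot, if any ($d=r+1$);
\item users with $d$ levels of fatigue, who are tired by ads and refreshed by the content between them.
\end{itemize}

\section{Hardness of approximation}
\subsection{Dependence on the number of states}
We use the Exponential Time Hypothesis (ETH) \cite{ip} in the following form: 3SAT with $n_0$ variables cannot be decided in time $2^{o(n_0)}$.

\begin{thm}\label{thm:hard}
Assume ETH. For every $\alpha>1-1/e$ there are $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, no algorithm running in time $\exp((\log K)^{cd^2})\,|I|^{O(1)}$ achieves social welfare $\alpha\OPT$ on all instances with $d$ states. This holds even for $1$-visible instances with negative externalities and unit values. If ETH holds for randomized algorithms, so does the conclusion, with welfare and time taken in expectation.
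\end{thm}

In particular, under ETH there is no polynomial-time approximation scheme when $d$ is a large constant. In the reduction, the user checks whether a stretch of the page shows ads of one prescribed type among $(\log K)^{\Omega(d^2)}$, and stops clicking if it does not. Each slot gives her a coin, which is slightly biased exactly when the slot holds an ad of another type. She feeds the coins to the following formula, built by classical AND/OR amplification \cite{val,ab}.

\begin{lem}\label{lem:formula}
Let $\gamma\in(0,1)$, and let $t,g$ be positive integers with $e^{\gamma g}\ge2/\gamma^2$. There is a read-once AND/OR formula of depth $4t+4$ with $T=2^{O(tg)}$ leaves, constructible in time polynomial in $T$, with the following properties. The root is an OR gate, whose children we call rounds. Suppose that the leaves are independent, and each is true with probability at least $1/2$. Call a leaf biased if this probability is at least $1/2+g^{-2t-1}/8$. Let $\pi_i$ be the probability that all rounds ending before leaf $i$ are false. Then:
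\begin{enumerate}
\item[(i)] if all leaves are fair coins, $\pi_i\ge1-\gamma$ for every $i$;
\item[(ii)] the sum of $\pi_i$ over the biased leaves is at most $2\gamma T$.
\end{enumerate}
\end{lem}

\subsection{Dependence on the visibility}
\begin{lem}\label{lem:rho}
For $4^{-K}$-visible instances with $d=18$ and unrestricted externalities, it is $\mathcal{NP}$-hard to approximate $\OPT$ within any constant factor.
\end{lem}

The Appendix contains the proofs of these three results, and of those in the next section.

\section{Algorithms}
Write $X\approx_\eta Y$ if $e^{-\eta}X\le Y\le e^{\eta}X$. For nonnegative matrices, $X\approx_\eta Y$ and $X'\approx_\zeta Y'$ imply $XX'\approx_{\eta+\zeta}YY'$. Along a page, this bound lets errors grow linearly in $K$. With few states they grow only polylogarithmically, apart from a small additive term.

A \emph{chain of width $w$} is a sequence of rectangular stochastic matrices that can be multiplied in order, where the first has one row and each has at most $w$ columns. Its product is a distribution. The empty chain has product $(1)$.

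\begin{lem}\label{lem:stable}
Let $n\ge1$ and $\delta\in(0,1)$. Let $\ell\ge4\ln(n/\delta)$ be an integer, $\Gamma=(8\ell)^{d-1}$, and $0<\eta\le1/\Gamma$. Let $(A_t)$ and $(A'_t)$ be chains of width $d$ and equal length at most $n$, with $A_t\approx_\eta A'_t$ for all $t$. Their products $x,x'$ satisfy
\[
x'f\le e^{2\eta\Gamma}\,xf+d\delta
\]
for every column vector $f$ with entries in $[0,1]$.
\end{lem}

This is a relative-error form of the coin problem bounds of \cite{bv,st}, and our proof follows their method of collisions and random restrictions. For stationary distributions of a single matrix, an entrywise bound is due to O'Cinneide \cite{oc}.

For the rest of the section, fix $\varepsilon\in(0,1/2]$ and set
\[
\sigma=\Big\lceil\frac{12K^2}{\varepsilon\rho}\Big\rceil^{-1},\quad
\ell=4\Big\lceil\log_2\frac{2Kd}{\sigma}\Big\rceil,\quad
\Gamma=(8\ell)^{d-1},\quad
\eta=\Big\lceil\frac{52\Gamma}{\varepsilon}\Big\rceil^{-1},\quad
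H=\frac{d^2}{\eta\sigma}.
\]
Let $\tau=3K\sigma\le\varepsilon\rho/(4K)$ and $L=\log_2(2dK/(\varepsilon\rho))$. For a stochastic matrix or distribution $X$, let $X^\circ$ be obtained by multiplying every entry by $1-\sigma$ and adding $\sigma/d$.

\subsection{\textsc{clustered-ads} algorithm}
We first group the ads that can replace one another when the distribution of the state is approximately known.

The \emph{label} of a distribution $\nu$ with entries at least $\sigma/(2d)$ is the vector $m$ obtained by rounding each entry down to an integer power of $1+\eta$. Thus $m\le\nu\le(1+\eta)m$. The \emph{shape} of ad $a$ is the matrix $S$ obtained by rounding each entry of $M_a^\circ$ down to an integer power of $2$. Thus $S\le M_a^\circ\le2S$. For a label $m$ and a shape $S$, define the centrally symmetric polytope
\[
Z(m,S)=\{mE:\ E\in\mathbb R^{d\times d},\ |E|\le S,\ E\mathbf 1=0\}\subseteq\mathbb R^d .
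\]
Algorithm~\ref{alg:cluster} partitions the ads into \emph{$m$-classes}. Its membership test is a linear program. We regard $\{\bot\}$ as one further $m$-class. A \emph{role} is a pair $(m,C)$ of a label and an $m$-class.

\begin{algorithm}[h]
\caption{\textsc{clustered-ads}$(m)$}\label{alg:cluster}
\begin{algorithmic}[1]
\For{$a=1,\dots,N$}
\State $S\gets$ shape of $a$
\If{some leader $b$ of shape $S$ has $m(M_a^\circ-M_b^\circ)\in\eta Z(m,S)$}
\State Add $a$ to the class of the first such leader
\Else
\State Open a new class with leader $a$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:count}
The number of roles is at most $(C_0L)^{3d^2-d}\varepsilon^{-2d}$, for an absolute constant $C_0$.
\end{lem}

The matrices of two ads in one class may differ by a factor of $2$ in some entries, which is far too much for Lemma~\ref{lem:stable}. However, on any one distribution with the right label, a small perturbation of either ad imitates the other exactly.

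\begin{lem}\label{lem:swap}
Let $\nu$ have label $m$, and let $a,b$ belong to the same $m$-class. There is a stochastic matrix $M'\approx_{6\eta}M_b^\circ$ such that $\nu M'=\nu M_a^\circ$.
\end{lem}

\subsection{\textsc{profiled-ads} approximate algorithm}
For a distribution $x$, let $[x]$ be the distribution obtained by rounding the first $d-1$ entries down to multiples of $1/H$, and giving the remaining mass to the last entry. A \emph{word} $\omega=a_1a_2\cdots$ is a sequence of at most $K$ elements of $\mathcal A\cup\{\bot\}$, with repetitions allowed. Its \emph{nominal distributions} are
\[
\nu_1=[\mu^\circ],\qquad \nu_{s+1}=[\nu_sM^\circ_{a_s}P^\circ_s].
\]
Rounding moves each entry by at most $d/H=\eta\sigma/d$, so all entries of $\nu_s$ are at least $\sigma/(2d)$.

\begin{defn}
The role of slot $s$ in $\omega$ is $(m_s,C_s)$, where $m_s$ is the label of $\nu_s$ and $C_s$ is the $m_s$-class of $a_s$. The profile of $\omega$ is the multiset of its roles. An allocation $\theta$ fits a word of length $K$ if $\theta(s)\in C_s$ for every $s$.
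\end{defn}

To an ad $a$ in a slot with label $m$ we promise the click through rate
\[
y(a,m)=\max\{0,\ (1-\varepsilon/4)\,mq_a-\tau\|q_a\|\}.
\]
This promise is kept, and is nearly exact, in every allocation that fits the word.

\begin{lem}\label{lem:fit}
If $\theta$ fits a word with labels $m_1,\dots,m_K$, and $a=\theta(s)$ is an ad, then
\[
(1-\varepsilon/2)\CTR_\theta(a)-2\tau\|q_a\|\ \le\ y(a,m_s)\ \le\ \CTR_\theta(a).
\]
\end{lem}

The best promised welfare of a word depends only on its profile. Algorithm~\ref{alg:profile} therefore lists a word for every attainable profile, and only afterwards requires the ads to be distinct. Lines 1--4 do not use the reports.

\begin{algorithm}[h]
\caption{\textsc{profiled-ads}}\label{alg:profile}
\begin{algorithmic}[1]
\State $\mathcal W_0\gets\{\text{empty word}\}$
\For{$s=1,\dots,K$}
\State Extend every word of $\mathcal W_{s-1}$ by every element of $\mathcal A\cup\{\bot\}$
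\State $\mathcal W_s\gets$ the first such extension for each pair $(\nu_{s+1},\text{profile})$ that occurs
\EndFor
\For{$\omega\in\mathcal W_K$}
\State By bipartite matching, maximize $\sum_{s:\theta(s)\ne\bot}\hat v_{\theta(s)}\,y(\theta(s),m_s)$ over the allocations $\theta$ that fit $\omega$, if any
\EndFor
\State \textbf{return} a pair $(\omega,\theta)$ of largest value
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:scheme}
On a $\rho$-visible instance with $d$ states, \textsc{profiled-ads} runs in time
\[
\exp\!\big((C_1L)^{3d^2}\varepsilon^{-2d}\big)\,|I|^{O(1)},\qquad L=\log_2\frac{2dK}{\varepsilon\rho},
\]
where $C_1$ and the exponent of $|I|$ are absolute constants. Given true values, its output satisfies
\[
\SW(\theta)\ \ge\sum_{s:\theta(s)\ne\bot}v_{\theta(s)}\,y(\theta(s),m_s)\ \ge\ (1-\varepsilon)\OPT .
\]
\end{thm}

\subsection{\textsc{thinned-ads} mechanism}
VCG-like payments require the maximized objective to be the welfare that is actually delivered. We make the two equal by omitting ads at random. This device was used for cascade auctions in \cite{jgc,liu}. It yields a mechanism that is maximal in a range of distributions \cite{dd}.

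Let $\mathcal R$ be the set of pairs $(\omega,\theta)$ with $\omega\in\mathcal W_K$ and $\theta$ fitting $\omega$. For $R=(\omega,\theta)\in\mathcal R$, put $y_a(R)=y(a,m_s)$ if $\theta(s)=a$, and $y_a(R)=0$ if $a$ is unallocated.

\begin{algorithm}[h]
\caption{\textsc{thinned-ads}}\label{alg:thin}
\begin{algorithmic}[1]
\State $R=(\omega,\theta)\gets$ output of \textsc{profiled-ads}
\For{each ad $a$ of $\theta$, from top to bottom}
\State $x\gets$ CTR of $a$ in its slot, given the decisions already made above it
\State Show $a$ with probability $y_a(R)/x$, where $0/0=0$; otherwise leave its slot empty
\EndFor
\For{each $a$ with $y_a(R)>0$}
\State $p_a\gets\max_{R'\in\mathcal R}\sum_{b\ne a}\hat v_by_b(R')-\sum_{b\ne a}\hat v_by_b(R)$
\State Charge $a$ the price $p_a/y_a(R)$ per click
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:mech}
On $\rho$-visible instances with negative externalities, \textsc{thinned-ads} is truthful in expectation, IR and WBB. Under truthful reports its expected social welfare is at least $(1-\varepsilon)\OPT$. Its expected running time, payments included, obeys the bound of Theorem~\ref{thm:scheme}.
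\end{thm}

\section{Conclusions and future work}
Approximation schemes for SSAs extend well beyond the cascade. Every hidden Markov user with a fixed number of states admits a quasi-polynomial scheme when the visibility is inverse-polynomial in $K$. The scheme can be made truthful in expectation when externalities are negative. For fixed $\varepsilon<1/e$, $\rho=1$ and large fixed $d$, the best running time under ETH is $\exp((\log K)^{\Theta(d^2)})$, up to polynomial factors. These results are asymptotic, and we do not propose the algorithms for real-time use.

Our lower bound needs many states and slot-dependent matrices, so it says nothing about the APDC itself. We leave open the best polynomial-time ratio for each $d$, and whether a truthful scheme exists when externalities can be positive.

\appendix
\section*{Appendix}
\section{Hardness of approximation}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
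Put $k=16g$, $r=2t+1$ and $\beta=g^{-r}/8$.

\textbf{Gadgets}. A gadget of level $0$ is a leaf. Let $p_j$ be the probability that a gadget of level $j$ is true when its leaves are fair, so that $p_0=1/2$. For $j\ge1$, put $x_j=p_{j-1}^k$ and $J_j=\lfloor1/x_j\rfloor$. A gadget of level $j$ is the OR of $J_j$ gates, each the AND of $k$ gadgets of level $j-1$.

If $p_{j-1}\in[1/2,3/4]$, then $2^{-k}\le x_j\le1/4$ and $J_jx_j\ge3/4$. Therefore
\[
1/4\le(1-x_j)^{1/x_j}\le(1-x_j)^{J_j}=1-p_j\le e^{-3/4}<1/2 .
\]
By induction, $p_j\in[1/2,3/4]$ and $J_j\le2^k$ for every $j$.

\textbf{Amplification}. We claim that a gadget of level $j\le r$, a fraction $\varphi$ of whose leaves is biased, is true with probability at least $p_j+\varphi\beta g^j$. This is clear for $j=0$.

For $j\ge1$, write the probabilities of the $kJ_j$ subgadgets as $p_{j-1}+u_i$. By induction the $u_i$ are nonnegative, and their mean $\bar u$ is at least $\varphi\beta g^{j-1}$. An AND gate whose $u_i$ sum to $u$ is true with probability at least $x_j(1+u)$. It is thus false with probability at most $(1-x_j)e^{-x_ju}$. The gadget is therefore false with probability at most
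\[
(1-p_j)e^{-x_jJ_jk\bar u}\le(1-p_j)e^{-8g\bar u}.
\]
Since $1-e^{-z}\ge\min\{z,1\}/2$ for $z\ge0$, its probability of being true exceeds $p_j$ by at least
\[
\tfrac14(1-e^{-8g\bar u})\ge\min\{g\bar u,1/8\}\ge\varphi\beta g^j .
\]

\textbf{Rounds}. A round is the AND of $k$ gadgets of level $r$. With fair leaves it is true with probability $x=p_r^k$, where $2^{-k}\le x\le e^{-g}\le\gamma$. Let its gadgets have fractions $\varphi_1,\dots,\varphi_k$ of biased leaves, with mean $\varphi$. Then the round is true with probability at least
\[
x\prod_i(1+\varphi_i/8)\ge xe^{k\varphi/16}=xe^{g\varphi}.
\]
The formula is the OR of $J=\lfloor\gamma/x\rfloor\ge\gamma/(2x)$ rounds. Its depth is $2r+2=4t+4$, and $T\le(k2^k)^{r+1}$. All the probabilities used to construct it have $O(T)$ bits. Property (i) follows from $Jx\le\gamma$.

For (ii), call a round \emph{bad} if at least a fraction $\gamma$ of its leaves is biased. The other rounds contain at most $\gamma T$ biased leaves in total. A leaf $i$ preceded by $j$ complete bad rounds has $\pi_i\le(1-xe^{\gamma g})^j$. Summing the geometric series, the leaves of the bad rounds contribute at most
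\[
\frac TJ\cdot\frac1{xe^{\gamma g}}\le\frac{2T}{\gamma e^{\gamma g}}\le\gamma T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\gamma\in(0,1/e)$ with $\alpha'=(1-1/e+3\gamma)/(1-\gamma)<\alpha$.

\textbf{Source problem}. We use Feige's reduction \cite[Theorem 5.3 and its proof]{fe}. In polynomial time, it maps a 3SAT formula to an integer $h$ and a family $\mathcal F$ of subsets of an $n$-element universe, each of size $n/h$, such that:
\begin{itemize}
\item if the formula is satisfiable, some $h$ sets partition the universe;
\item otherwise, any $h$ sets cover at most $(1-1/e+\gamma)n$ elements.
\end{itemize}
For a formula with $n_0\geq 2$ variables and no repeated clause, $n$, $h$ and $|\mathcal F|$ are at most $n_0^b$, where $b$ depends only on $\gamma$.

Let $t=\lfloor(d-16)/10\rfloor$. Choose $d_0$ so that $d\ge d_0$ implies $t\ge d/20$ and $t^2\ge2b$. Let $g$ be the least integer with $g\ge t$, $e^{\gamma g}\ge2/\gamma^2$ and $g^{t^2}\ge n_0^b$. Put $G=g^t$, and identify the elements of the universe with distinct points of $\{0,\dots,G-1\}^t$. Take the formula of Lemma~\ref{lem:formula}, with $T$ leaves.

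\textbf{Ads and slots}. For each element $z$ there are $T$ identical ads of \emph{type} $z$ and value $1$. The page consists of $h$ consecutive \emph{regions}. A region has one \emph{block} for each set of $\mathcal F$. A block has one \emph{segment} for each element of its set. A segment has $T$ slots, one for each leaf of the formula, in order.

\textbf{Evaluating the formula}. Call an ancestor of leaf $i$ \emph{settled} if it has a child entirely to the left of $i$ that is false (for an AND gate) or true (for an OR gate). The value of a settled gate is determined by its type. The \emph{mode} at leaf $i$ is $\mathsf{skip}_j$ if the highest settled ancestor has depth $j$, where the root has depth $1$. It is $\mathsf{read}$ if no ancestor is settled.

The mode at leaf $i+1$ is determined by $i$, the mode at $i$ and, only in mode $\mathsf{read}$, the value of leaf $i$. To see this, let $u$ be the lowest common ancestor of the two leaves. If the highest settled ancestor of $i$ is $u$ or lies above $u$, the mode does not change. Otherwise, consider the child of $u$ that ends at $i$. Its value is that of the highest settled ancestor of $i$, or that of leaf $i$ if there is none, because an unsettled gate takes the value of its last child. This value decides whether $u$ becomes settled, and no other ancestor of $i+1$ is settled.

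\textbf{The user}. A state consists of a flag bit and one of the modes
\[
\mathsf{read},\quad \mathsf{skip}_1,\dots,\mathsf{skip}_{4t+4},\quad o_0,\dots,o_{t+1},\quad\mathsf{asleep}.
\]
This gives $10t+16\le d$ states, and any further states are unreachable. The user starts with flag $0$ in mode $\mathsf{read}$. Every ad has click probability $0$ in the modes $\mathsf{skip}_1$ and $\mathsf{asleep}$, and $1$ in the others. The instance is thus $1$-visible.

An empty slot does not change the state. An ad of type $z$ sets the flag to $1$, and leaves every mode other than $\mathsf{read}$ unchanged. From $\mathsf{read}$ it moves
\begin{itemize}
\item to $o_j$ with probability $z_j/(2tG)$, for $1\le j\le t$;
\item to $o_{t+1}$ with probability $\|z\|_2^2/(2tG^2)$;
\item to $o_0$ with the remaining probability.
\end{itemize}
Consider a slot in a segment of element $z^*$. Its matrix first draws the value of its leaf, if that is needed. In mode $\mathsf{read}$, which means that the slot was empty, the leaf is a fair coin. In mode $o_j$ it is true with probability $1/2+w_j/(8tG^2)$, where
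\[
w_0=\|z^*\|_2^2,\qquad w_j=w_0-4tGz^*_j\quad(1\le j\le t),\qquad w_{t+1}=w_0+2tG^2 .
\]
These are valid probabilities, since $|w_j|\le4tG^2$. Averaging over $j$, an ad of type $z$ makes the leaf true with probability
\begin{equation}\label{eq:coin}
\frac12+\frac{\|z-z^*\|_2^2}{8tG^2}.
\end{equation}
The leaf is fair if $z=z^*$. Otherwise it is biased, because $tG^2\le g^{2t+1}$.

The slot matrix then advances the evaluation of the formula, treating $o_j$ as $\mathsf{read}$. At the end of a segment it resets the mode to $\mathsf{read}$. Neither step affects a user who is $\mathsf{asleep}$. At the end of a block, a user with flag $1$ becomes $\mathsf{asleep}$. Finally, at the end of a region, every user returns to the initial state.

\textbf{Externalities}. Call the first nonempty block of a region \emph{active}. Ads outside active blocks have CTR $0$. In an active block, the ad at leaf $i$ of a segment has CTR $\pi_i$, where the leaves are independent, distributed as in \eqref{eq:coin} at occupied slots, and fair at empty ones. (Skipped leaves can be drawn as well without changing anything.)

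Emptying a slot does not raise the probability of any leaf. The formula is monotone, so no $\pi_i$ decreases. Moreover, an active block remains active as long as it contains an ad. Hence externalities are negative.

\textbf{Gap}. Suppose that $h$ sets partition the universe. Assign one of them to each region, fill each segment of its block with the ads of the matching type, and leave all other slots empty. By Lemma~\ref{lem:formula}(i), $\OPT\ge(1-\gamma)nT$.

Suppose instead that the 3SAT formula is unsatisfiable, and take any allocation. There are at most $h$ active blocks. Ads that match their segment earn at most $T$ for each element covered by the sets of these blocks. The active blocks have at most $n$ segments in total. By Lemma~\ref{lem:formula}(ii), the other ads earn at most $2\gamma T$ in each of them. Thus
\[
\OPT\le(1-1/e+3\gamma)nT=\alpha'(1-\gamma)nT .
\]
The welfare of an allocation is computable in polynomial time, so an $\alpha$-approximation decides satisfiability.

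\textbf{Running time}. For fixed $\gamma$ and $d$ we have $g=O(n_0^{b/t^2})$ and $\log n_0=O(g)$. Hence $K$, $|I|$ and the construction time are $2^{O(g)}\le2^{O(\sqrt{n_0})}$. With $c=1/(800b)$ we have $bcd^2/t^2\le1/2$, and so $(\log K)^{cd^2}=O(\sqrt{n_0})$. The assumed algorithm would decide 3SAT in time $2^{O(\sqrt{n_0})}$, contradicting ETH.

A randomized algorithm with expected welfare at least $\alpha\OPT$ exceeds $\alpha'\OPT$ with probability at least $\alpha-\alpha'$. Stopping it at a large constant multiple of its expected time bound, and repeating it a constant number of times, gives the randomized statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
Fix a positive integer $B$. Use the source problem, ads and page of the previous proof, now with $t=1$, $G=n$ and $T=4n^2B+1$. Add a final slot and one more ad of any type. The construction has polynomial size.

A state is $\mathsf{gone}$, $\mathsf{final}$, or one of the modes $\mathsf{read},o_0,o_1,o_2$ together with two bits. The bits record whether the current block has been full so far, and whether some block of the current region was entirely full. This gives $18$ states. Ads act on the mode as before, and leave $\mathsf{gone}$ and $\mathsf{final}$ unchanged. Each slot matrix draws a leaf as before. If the leaf is true, the user moves to the absorbing state $\mathsf{gone}$. Otherwise she updates the bits and returns to $\mathsf{read}$. She also moves to $\mathsf{gone}$ at the end of a region with no full block. A user who passes the last region enters $\mathsf{final}$. Ads are clicked only in that state, with probability $1$.

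Any ad can be placed last while the other $nT$ ads fill one block per region. Its CTR is then at least $(3/8)^{K-1}$, so the instance is $4^{-K}$-visible.

If $h$ sets partition the universe, then $\OPT=2^{-(K-1)}$. Otherwise, an allocation of positive welfare fills one block per region, and two of these blocks share an element. There are at most $T+1$ ads of that type, so at least $T-1$ slots hold an ad of the wrong type. By \eqref{eq:coin},
\[
\OPT\le2^{-(K-1)}\big(1-1/(4n^2)\big)^{T-1}\le e^{-B}\,2^{-(K-1)}.\qedhere
\]
\end{proof}

\section{Stability of chains}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Fix $n,\delta,\ell$, and let $c_w(\eta)=\exp\big(\eta\sum_{j=1}^{w-1}(8\ell)^j\big)$. We prove by induction on $w$ that, for chains of width $w$ and $0<\eta\le(8\ell)^{1-w}$,
\[
\Phi:=x'f-c_w(\eta)\,xf\le(w-1)\delta .
\]
This suffices, since $c_d(\eta)\le e^{2\eta\Gamma}$. For $w=1$ we have $x=x'=(1)$ and $\Phi=0$. Let $w\ge2$, so that $\eta\le1/8$.

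\textbf{Coins}. Put $\beta=2\eta$. Since $|A'_t-A_t|\le\beta A_t$, the matrices $B_t^\pm=A_t\pm(A'_t-A_t)/\beta$ are stochastic. Define
\[
B_t(b)=\tfrac{1+b}2B_t^++\tfrac{1-b}2B_t^- .
\]
Then $A_t=B_t(0)$ and $A'_t=B_t(\beta)$. We regard $\Phi$ as a function of the matrices $B_t^\pm$, and modify them without decreasing it.

\textbf{Deterministic steps}. Process the steps one at a time. For step $t$, let $u,u'$ be the current products of the two chains before $t$. Let $h,h'$ be the current products after $t$, applied to $f$. Then
\[
\Phi=\frac12\sum_{\pm}\sum_{i,j}B_t^\pm(i,j)\big[(1\pm\beta)u'_ih'_j-c_w(\eta)u_ih_j\big].
\]
Number the columns so that $h'_j$ is nondecreasing in $j$. For each row $i$ and each sign, move all the mass to the largest index $j^\pm(i)$ that maximizes the bracket. This does not decrease $\Phi$.

The bracket for $+$ exceeds the one for $-$ by $2\beta u'_ih'_j$, which is nondecreasing in $j$. Hence $j^+(i)\ge j^-(i)$ for all $i$. If both maps take $w$ distinct values, they are bijections. In that case $\sum_ij^+(i)=\sum_ij^-(i)$, and the maps are equal.

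After all steps have been processed, each step is therefore either \emph{idle}, meaning that $B_t^+=B_t^-$, or has a matrix $B_t^\pm$ with at most $w-1$ nonzero columns.

\textbf{Random restriction}. Independently for each non-idle step, replace the pair $(B_t(0),B_t(\beta))$ by
\[
(B_t^+,B_t^+),\qquad(B_t^-,B_t^-)\qquad\text{or}\qquad(B_t(0),B_t(2\beta)),
\]
with probabilities $1/4$, $1/4$ and $1/2$. The expected pair is unchanged. By independence, the new value $\tilde\Phi$ has expectation $\Phi$. All the matrices are stochastic, so $\tilde\Phi\le1$. Since $2\beta\le1/2$, we also have $B_t(0)\approx_{8\eta}B_t(2\beta)$.

Call a non-idle step a \emph{cut} if it received one of the first two pairs, and that matrix has at most $w-1$ nonzero columns. Each non-idle step is a cut with probability at least $1/4$. Except with probability $n(3/4)^\ell\le\delta$, every $\ell$ successive non-idle steps include a cut. Assume that this event occurs.

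\textbf{Reducing the width}. Split both chains after every cut, and multiply out each piece. At each cut, delete the states that correspond to its zero columns, as they cannot be reached. The two chains differ in at most $\ell$ steps of any piece. Corresponding pieces are therefore related by $\approx_\zeta$, where $\zeta=8\ell\eta$.

The pieces that end with a cut form two chains of width $w-1$ and length at most $n$, possibly empty. Let $z,z'$ be their products. The remaining pieces, applied to $f$, give vectors $\tilde f\approx_\zeta\tilde f'$ with entries in $[0,1]$. By induction,
\[
z'\tilde f'\le c_{w-1}(\zeta)\,z\tilde f'+(w-2)\delta\le c_{w-1}(\zeta)e^{\zeta}\,z\tilde f+(w-2)\delta .
\]
Since $c_{w-1}(\zeta)e^\zeta=c_w(\eta)$, this says that $\tilde\Phi\le(w-2)\delta$. Taking expectations gives $\Phi\le(w-1)\delta$.
\end{proof}

\section{\textsc{clustered-ads} algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
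We have $\log(d/\sigma)=O(L)$. There are thus $O(L/\eta)^d$ labels and $O(L)^{d^2}$ shapes.

Fix a label $m$ and a shape $S$. If $a,b$ have shape $S$, then $M_a^\circ-M_b^\circ$ has zero row sums and absolute value at most $S$. Hence $m(M_a^\circ-M_b^\circ)$ lies in $Z=Z(m,S)$. If $Z=\{0\}$, there is at most one leader. Otherwise $Z$ is the unit ball of a norm on its span, whose dimension is at most $d$. In this norm, the points $mM_b^\circ$ of distinct leaders are at distance more than $\eta$ and at most $1$. The balls of radius $\eta/2$ around them are disjoint, and lie in one ball of radius $1+\eta/2$. Comparing volumes, there are at most $(1+2/\eta)^d$ leaders.

Since $1/\eta\le53\Gamma/\varepsilon$ and $\Gamma=O(L)^{d-1}$, the number of roles is at most $O(L)^{d+d^2+2d(d-1)}\varepsilon^{-2d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
If $a=b=\bot$, take $M'=M_\bot^\circ$. Otherwise let $S$ be the common shape, and $\Delta=M_a^\circ-M_b^\circ$, so that $|\Delta|\le S$. Comparing both ads with their leader gives $m\Delta\in2\eta Z(m,S)$. Thus $m\Delta=mE$ for some $E$ with $|E|\le2\eta S$ and $E\mathbf1=0$.

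Let $D$ be the diagonal matrix with entries $m_i/\nu_i\in[1-\eta,1]$, so that $\nu D=m$. Put
\[
M'=M_b^\circ+DE+(\Delta-D\Delta).
\]
Its rows sum to $1$, and
\[
\nu M'=\nu M_b^\circ+mE+\nu\Delta-m\Delta=\nu M_a^\circ .
\]
Moreover $|M'-M_b^\circ|\le3\eta S\le3\eta M_b^\circ$. Since $3\eta\le1/2$, the matrix $M'$ is nonnegative and $M'\approx_{6\eta}M_b^\circ$.
\end{proof}

\section{\textsc{profiled-ads} algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $a_1\cdots a_K$ be the word. We first write $\nu_s$ exactly as the product of a chain. For each $t<s$, Lemma~\ref{lem:swap} gives a stochastic $M'_t\approx_{6\eta}M^\circ_{\theta(t)}$ with $\nu_tM'_t=\nu_tM^\circ_{a_t}$.

The rounding error $\nu_{t+1}-\nu_tM^\circ_{a_t}P^\circ_t$ sums to zero, and its entries have absolute value at most $\eta\sigma/d$. Add it to every row of $P_t^\circ$, and call the result $P'_t$. The entries of $P_t^\circ$ are at least $\sigma/d$, so $P'_t$ is stochastic and $P'_t\approx_{6\eta}P_t^\circ$. Likewise $\nu_1\approx_{6\eta}\mu^\circ$. By construction $\nu_{t+1}=\nu_tM'_tP'_t$. Therefore
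\[
\nu_s=\nu_1M'_1P'_1\cdots M'_{s-1}P'_{s-1}
\qquad\text{and}\qquad
x=\mu^\circ M^\circ_{\theta(1)}P_1^\circ\cdots M^\circ_{\theta(s-1)}P^\circ_{s-1}
\]
are products of chains whose factors are related by $\approx_{6\eta}$.

Apply Lemma~\ref{lem:stable} in both directions, with $n=2K$, $\delta=\sigma/d$, and $6\eta$ in place of $\eta$. For every $f\in[0,1]^d$,
\[
xf\le e^{12\eta\Gamma}\nu_sf+\sigma,\qquad \nu_sf\le e^{12\eta\Gamma}xf+\sigma .
\]
Each factor of $x$ acts as the corresponding factor of $\mu_s(\theta)$ with probability $1-\sigma$. A coupling thus gives $|xf-\mu_s(\theta)f|\le2K\sigma$. Using $m_s\le\nu_s\le e^\eta m_s$ and $13\eta\Gamma\le\varepsilon/4$, we obtain
\[
e^{-\varepsilon/4}m_sf-\tau\le\mu_s(\theta)f\le e^{\varepsilon/4}m_sf+\tau .
\]
The lemma is trivial if $q_a=0$. Otherwise take $f=q_a/\|q_a\|$. The left inequality gives $y(a,m_s)\le\CTR_\theta(a)$. The right one gives $m_sq_a\ge(1-\varepsilon/4)\CTR_\theta(a)-\tau\|q_a\|$. Substituting this into the definition of $y$ proves the other bound.
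\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
\textbf{Approximation}. Suppose that two words of length $s$ have the same profile and the same $\nu_{s+1}$. Their extensions by a common letter again agree in profile and in next nominal distribution. By induction on $s$, every word of length $K$ has the same profile as some word of $\mathcal W_K$.

Let $\theta^*$ be optimal. It is a word, with labels $m_s^*$ say, and it fits itself. Visibility gives $v_a\|q_a\|\le\OPT/\rho$ for every $a$. By Lemma~\ref{lem:fit},
\[
\sum_{s:\theta^*(s)\ne\bot}v_{\theta^*(s)}\,y(\theta^*(s),m_s^*)\ge(1-\varepsilon/2)\OPT-2\tau K\,\OPT/\rho\ge(1-\varepsilon)\OPT .
\]
Take $\omega\in\mathcal W_K$ with the profile of $\theta^*$, and a bijection between the slots of the two words that preserves roles. Moving the ads of $\theta^*$ along it gives an allocation that fits $\omega$, in which every ad keeps its label. This allocation has the value displayed above, so the returned pair has at least that value. By Lemma~\ref{lem:fit} again, the social welfare of the returned allocation is at least its value.

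\textbf{Running time}. If there are $r$ roles, then $|\mathcal W_s|\le(H+1)^d(K+1)^r$. We have $\log(K+1)=O(L)$ and $\log H=O(dL)$. Lemma~\ref{lem:count} thus bounds $|\mathcal W_s|$ by $\exp(O(L)^{3d^2}\varepsilon^{-2d})$. For each word, the algorithm computes $N+1$ extensions with their classes, or one maximum-weight matching that covers the nonempty slots. Labels have bit length polynomial in $d$, $L$ and $1/\eta$. Each of these operations therefore takes time polynomial in $|I|$, $L$ and $1/\eta$, and the stated bound follows.
\end{proof}

\section{\textsc{thinned-ads} mechanism}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
When ad $a$ is considered, the page above it is obtained from $\theta$ by emptying some slots. Negative externalities and Lemma~\ref{lem:fit} give $x\ge\CTR_\theta(a)\ge y_a(R)$, so the probability in Line 4 is well defined. The CTR of $a$ does not depend on the slots below it. Conditional on any earlier decisions, its expected CTR is therefore exactly $y_a(R)$. The welfare bound now follows from Theorem~\ref{thm:scheme}.

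The set $\mathcal R$ and the numbers $y_a(\cdot)$ do not depend on the reports, and $R$ maximizes $\sum_b\hat v_by_b$ over $\mathcal R$. Define $p_a$ by Line 6 for every agent. Then $p_a\ge0$, because $R\in\mathcal R$. Also $p_a\le\hat v_ay_a(R)$, because the maximum in Line 6 is at most $\sum_b\hat v_by_b(R)$. This proves IR and WBB. It also shows that $p_a=0$ when $y_a(R)=0$, so the expected payment is always $p_a$. The expected utility of agent $a$ is thus
\[
v_ay_a(R)+\sum_{b\ne a}\hat v_by_b(R)-\max_{R'\in\mathcal R}\sum_{b\ne a}\hat v_by_b(R').
\]
The last term does not depend on her report, and reporting $v_a$ makes the mechanism maximize the rest.

The payments need at most $K$ further runs of \textsc{profiled-ads}, each with one report set to zero. The omissions need at most $K$ coin tosses with rational probabilities. Each can be sampled exactly in expected time polynomial in its bit length.
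\end{proof}

\end{document}
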